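# On the Absence of a Polynomial Mean-Field Coupling Rate for Particle Swarm Optimization with Memory Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time particle swarm optimization with anisotropic noise and a regularized local best position. For the method without memory, Huang, Qiu and Riedl proved that the mean-square distance between a particle and its synchronously coupled mean-field copy is $O(N^{-1})$, conditionally on an empirical moment bound. They left the extension to memory effects as an open problem. We show that this extension is false, and that it remains false with any other negative power of $N$.

For every dimension $d\ge2$, every time horizon and all positive parameters, we construct a smooth objective with bounded Hessian, quadratic growth and a unique minimizer, for which the mean-square distance is at least $\exp(-C(\log\log N)^4)$ for large $N$. This holds for every initial law with finite fourth moment and atomless position coordinates. For a class of initial laws with polynomial tails, the lower bound is $(\log N)^{-C}$.

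Truncating the memory switch in the far field restores the rate $N^{-1}$ with a constant $e^{C(1+\beta)}$, where $\beta$ is the sharpness of the switch. If $\beta$ and the truncation radius are large, the worst-case constant is at least exponential in a power of $\beta$.

## 1. Introduction

Particle swarm optimization (PSO) [18] searches for a global minimizer of a function $\mathcal E:\mathbb R^d\to\mathbb R$ with a population of interacting agents. Each agent is attracted both by the best point known to the swarm and by the best point it has visited itself. Much of the recent theory of PSO first treats an infinite swarm and then compares it with a finite one. This paper is about what memory does to the second step.

In the formulation of Grassi and Pareschi [10], as analyzed by Huang, Qiu and Riedl [16], the $i$th particle is a triplet $Z^i=(X^i,Y^i,V^i)$ of position, local best position and velocity. It evolves according to

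$$
\begin{aligned}
dX^i_t&=V^i_t\,dt,\qquad dY^i_t=\kappa\,S(X^i_t,Y^i_t)\,(X^i_t-Y^i_t)\,dt,\\
m\,dV^i_t&=\big(-\gamma V^i_t+\lambda_1(Y^i_t-X^i_t)+\lambda_2(\hat c_t-X^i_t)\big)\,dt\\
&\qquad+\sigma_1\operatorname{diag}(Y^i_t-X^i_t)\,dB^{1,i}_t+\sigma_2\operatorname{diag}(\hat c_t-X^i_t)\,dB^{2,i}_t .
\end{aligned}\tag{1.1}
$$

The Brownian motions and the initial data $Z_0^i\sim f_0$ are independent. With $\omega=e^{-\alpha\mathcal E}$, the consensus point and the memory switch are

$$
\hat c_t=\frac{\sum_{i=1}^N Y^i_t\,\omega(Y^i_t)}{\sum_{i=1}^N\omega(Y^i_t)},\qquad S(x,y)=1+\theta+\tanh\big(\beta(\mathcal E(y)-\mathcal E(x))\big).\tag{1.2}
$$

The mean-field process $\bar Z=(\bar X,\bar Y,\bar V)$ solves the same equations with $\hat c_t$ replaced by
$$
\bar c_t=\mathbb E[\bar Y_t\,\omega(\bar Y_t)]\,/\,\mathbb E[\omega(\bar Y_t)].
$$
Let $\bar Z^i$ be the copy of $\bar Z$ with the initial datum and the Brownian motions of $Z^i$. This is the synchronous coupling. Following [7, 16], we measure its quality on $[0,T]$ by

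$$
\mathrm{Err}_N=\sup_{t\le T}\mathbb E\big[|Z^1_t-\bar Z^1_t|^2\,\big|\,\Omega_M\big],\qquad
\Omega_M=\Big\{\sup_{t\le T}\frac1N\sum_{i=1}^N\max\{|Z^i_t|^4,|\bar Z^i_t|^4\}\le M\Big\}.
$$

For PSO without memory, [16, Theorem 4.1] gives $\mathrm{Err}_N\le C_{\mathrm{MFA}}N^{-1}$. The complexity statement of that paper rests on this estimate. Its authors ask whether the estimate holds for (1.1), or else whether memory can be implemented so that it does [16, Remark 4.2 and Section 6].

### 1.1. Contribution

We answer the first question negatively. For $d\ge2$, every $T$ and all positive parameters, Theorem 3.4 provides one objective, satisfying all assumptions of [16], such that
$$
\mathrm{Err}_N\ge\exp\big(-C(\log\log N)^4\big)\qquad\text{for all large }N.
$$
This holds for every $f_0$ with finite fourth moment under which the coordinates of $X_0$ have no atoms. Neither compact support nor well-preparation of $f_0$ helps. Under the polynomial tail condition (H) below, $\mathrm{Err}_N\ge(\log N)^{-C}$.

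The cause is an instability of the memory equation. The objective contains thin rippled walls. When the local best position crosses one, a small sideways displacement turns into a large delay. Between two walls the direction of motion changes, and the delay becomes a sideways displacement again. A number of walls that is polylogarithmic in $N$ therefore suffices to magnify the fluctuation of the consensus point.

For the second question we consider the truncated switch

$$
S(x,y)=1+\theta+\tanh\left(\beta\,\frac{\mathcal E(y)-\mathcal E(x)}{\max\{1,(|x|^2+|y|^2)/R_*^2\}}\right),\qquad R_*\in(0,\infty],\tag{1.3}
$$

which equals the original one for $R_*=\infty$. Theorem 4.1 shows that any finite $R_*$ restores the rate $N^{-1}$, with $C_{\mathrm{MFA}}\le e^{C(1+\beta)}$. However, the model is meant to be used with $\beta\gg1$, and then the instability reappears in the constant. For large $R_*$ and $\beta$, a $\mathcal C^2$-small perturbation of a fixed radial objective, supported in a fixed ball, forces $C_{\mathrm{MFA}}\ge\exp(\beta^{a})$ with an absolute constant $a>0$.

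All lower bounds concern the synchronous coupling. They do not exclude faster convergence in law.

### 1.2. Prior Arts

For consensus-based optimization (CBO), the rate $N^{-1}$ was obtained conditionally on $\Omega_M$ in [7], and without conditioning, under stronger moment assumptions, in [8]. Recent extensions cover further variants of CBO [13], kinetic CBO uniformly in time [11], and discrete-time PSO with a noise floor [4]. None of these models has a local best position.

Huang [15] applied the coupling method to PSO without memory, and the survey [3] remarks that his proof extends to memory. Our examples include a bounded Lipschitz objective, so for (1.1) no such extension can give a polynomial rate even in that class. The works [9, 14, 21] study mean-field equations with memory, and [1] derives a continuous-time limit for a swarm of fixed size. We know of no earlier lower bound that excludes the rate $N^{-1}$ for (1.1).

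Several ideas below come from other settings. Hairer, Hutzenthaler and Jentzen [12] showed that smooth SDEs may be approximated at sub-polynomial speed. Sub-polynomial rates and irregular dependence on the data also occur when the derivatives of the coefficients grow only polynomially [17, 19]. We borrow from these works the principle that a rare event can carry a very large amplification. There the equation itself is designed for the purpose. Here only $\mathcal E$ can be chosen, and the perturbation is produced by the swarm.

The alternation of kicks and shears is that of Chirikov's standard map [6]. The use of noise to avoid its non-expanding phases is in the spirit of Blumenthal, Xue and Young [2]. The last step of our main proof is related to Norris's lemma [20].

### 1.3. Organization

Section 2 constructs the objectives and estimates the probability of reaching the walls. Section 3 proves the lower bounds. Section 4 treats the truncated switch and discusses how sharp the bounds are. Section 5 concludes.

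## 2. Mean-Field Particles in a Landscape with Walls

Throughout, $d\ge2$, $T,m,\sigma_2,\kappa,\theta,\alpha,\beta>0$ and $\gamma,\lambda_1,\lambda_2,\sigma_1\ge0$. The switch is (1.3), and $s_0=1+\theta$. The law $f_0$ has a finite fourth moment, and each coordinate of $X_0$ has an atomless law.

By $\bar Z$ we mean any strong solution of the mean-field equation with bounded fourth moments on $[0,T]$; see [16, Theorem 3.1] for existence. Uniqueness is not used.

**Assumption 2.1.** The following are the conditions on the objective in [16].

- **A1.** $\mathcal E$ attains its minimum, which we normalize to $0$.
- **A2.** $|\mathcal E(x)-\mathcal E(x')|\le L_{\mathcal E}(|x|+|x'|)|x-x'|$ for all $x,x'$.
- **A3.** Either $\mathcal E$ is bounded, or $\mathcal E(x)\ge c_{\mathcal E}|x|^2$ outside a ball, with $c_{\mathcal E}>0$.
- **A4.** $\mathcal E\in\mathcal C^2$ and its Hessian is bounded.
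- **A5.** The distance from $x$ to the set of minimizers is at most a constant times a positive power of $\mathcal E(x)$.

We always assume A1–A3. Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d,T,f_0,M$, the data in A1–A3 and the parameters other than $\beta$. Unless stated otherwise, they do not depend on $N$, $\beta$, $R_*$ or the scales $R,\varepsilon$ below. We write $\|\cdot\|_I$ for the $L^2$-norm over a time interval $I$, and $a\wedge b=a_1b_2-a_2b_1$ for vectors $a,b$.

### 2.1. A Priori Bounds

**Lemma 2.2.** We have $\mathbb E\sup_{t\le T}|\bar Z_t|^4\lesssim1$ and $|\bar c|+|\dot{\bar c}|\lesssim1$. There is $M_0$, independent of $N,\beta,R_*$, such that $\mathbb P(\Omega_M)\ge1/2$ for $M\ge M_0$. As long as $\frac1N\sum_i|Z^i_t|^4\lesssim1$, we have
$$
\frac1N\sum_i\omega(Y_t^i)\gtrsim1,\qquad|\hat c_t|+|\dot{\hat c}_t|\lesssim1.
$$
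Finally, almost everywhere,
$$
\big|\nabla\big((x-y)S(x,y)\big)\big|\lesssim1+\beta\min\{|x|^2+|y|^2,R_*^2\}.\tag{2.1}
$$

*Proof.* By [5, Lemma 3.3], the $\omega$-weighted mean of a probability measure $\varrho$ has squared norm at most $C(1+\int|y|^2d\varrho)$. For bounded $\mathcal E$ this is immediate. Since $\theta<S<2+\theta$, the coefficients of both systems have linear growth. The Burkholder–Davis–Gundy (BDG), Grönwall and Markov inequalities give the moment bounds and $M_0$.

Jensen's inequality gives $\int\omega\,d\varrho\ge\exp(-\alpha\int\mathcal E\,d\varrho)$. The bounds on the consensus points follow from this and from
$$
|\nabla\omega(y)|+|\nabla(y\,\omega(y))|\lesssim1+|y|^2,\qquad|\dot Y|\lesssim|X|+|Y|.\tag{2.2}
$$

For (2.1), let $r=|(x,y)|$ and let $W$ be the denominator in (1.3). The numerator is $O(r^2)$ with gradient $O(r)$, and $|\nabla W|\le2W/r$. Hence the quotient has gradient $O(r/W)$. It remains to note that $r^2/W=\min\{r^2,R_*^2\}$. ∎

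From now on $M\ge M_0$ is fixed. Where $S=s_0$ and the consensus path $c$ is deterministic, the coordinates of a particle solve independent linear equations. We call such a scalar solution $(x,y,v)$ a *free coordinate*.

**Lemma 2.3.** Let a free coordinate satisfy $|x_0|+|y_0|+|v_0|+|c_0|+\operatorname{Lip}(c)\lesssim1$ and $|x_0-c_0|\gtrsim1$. For $0<s\le1$, $\delta\ge s^{1/4}$ and $b\in\mathbb R$,
$$
\mathbb P\big(|s^{-3/2}(x_s-y_s)-b|\le\delta\big)+\mathbb P\big(\operatorname{dist}(s^{-5/2}y_s-b,\pi\mathbb Z)\le\delta\big)\lesssim\delta .
$$

*Proof.* Freezing the diffusion coefficient gives $v_t=v_0+\Sigma\cdot B_t+O_{L^2}(t)$ with a deterministic $\Sigma$, $|\Sigma|\asymp1$. Up to deterministic terms, it follows that
$$
x_s-y_s=\int_0^s\Sigma\cdot B_t\,dt+O_{L^2}(s^2),\qquad y_s=\kappa s_0\int_0^s(s-t)\,\Sigma\cdot B_t\,dt+O_{L^2}(s^3).
$$
Each normalized variable is thus a Gaussian of variance $\asymp1$ plus an error $O_{L^2}(s^{1/2})$. The error exceeds $\delta$ with probability $O(s^{1/2})$. The Gaussian has a bounded density, both on $\mathbb R$ and modulo $\pi$. ∎

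### 2.2. Construction of the Objective Functions

Let $r_0=1-e^{-\kappa\theta T/4}$ and $r_1=1-e^{-\kappa(2+\theta)T}$. For $\nu\in\{\pm1\}^d$ and $j=1,2,3$, set
$$
K^j_\nu=\big\{(x,y):\ |x-\nu|\le j\delta_0,\ \operatorname{dist}(y,[r_0,r_1]\nu)\le j\delta_0\big\}.
$$
Here $0<\delta_0\le\min\{r_0,1-r_1\}/100$ is fixed by the next lemma. Put $\nu^\pm=(1,\pm1,1,\dots,1)$. On $K^3_{\nu^\pm}$ the vector $u=x-y$ satisfies $u_1\asymp1$ and $|u_2/u_1|\le2$.

**Lemma 2.4.** The following holds if $\delta_0$ is small enough, depending only on $r_0,r_1$. Let $\nu=\nu^\pm$, $(x,y)\in K^3_\nu$, $u=x-y$, $|c|\le\delta_0$ and $\xi,e\in\mathbb R^2$. Define
$$
w=u\wedge\xi,\qquad H=\big((c-x)_1\xi_2-u_2(e-\xi)_1,\ \ u_1(e-\xi)_2-(c-x)_2\xi_1\big).
$$
Then $|\xi|\lesssim|e|+|H|+|w|$ and $|\nu\wedge e|\le\frac12|e|+C(|H|+|w|)$.

*Proof.* For $x=\nu$, $y=r\nu$ and $c=0$, one has $w=(1-r)\,\nu\wedge\xi$ and
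$$
H_1=-\nu_2\big(r\xi_1+(1-r)e_1\big)-\nu\wedge\xi,\qquad H_2=r\xi_2+(1-r)e_2-\nu\wedge\xi .
$$
In general there is therefore $r\in[r_0,r_1]$ with
$$
|r\xi+(1-r)e|+|\nu\wedge\xi|\le C(r_1)\big(|H|+|w|+\delta_0|\xi|+\delta_0|e|\big).
$$
For small $\delta_0$ this gives the first claim, and then the second. ∎

**The walls.** For small $\varepsilon>0$, define the spacing $\tau$, the thickness $h$, the wavelength $\ell$ and the ratio $\Lambda$ by
$$
\tau=\varepsilon^{80},\qquad h=\tau^{15},\qquad\ell=\tau^{20}=\varepsilon^{1600},\qquad\Lambda=h/\ell=\tau^{-5}.
$$
The exponents are not optimized. Let $\chi\in\mathcal C_c^\infty((-4,4);[0,1])$ equal $1$ on $[-3,3]$, and set
$$
G_\varepsilon(y)=\frac1{4s_0}\sum_{k\in\mathbb Z}\chi\Big(\frac{y_1-k\tau}h\Big)\sin\Big(\frac{y_2}\ell-\frac{(y_1-k\tau)^2}{2h\ell}\Big).
$$
The slabs $|y_1-k\tau|\le4h$ are the *walls*. Their ripples are parabolas, so every line of slope at most $2$ in absolute value is tangent to a level line of the phase. We say that $S$ *has walls with parameters* $(R,\varepsilon)$ if
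$$
S(Rx,Ry)=\frac{s_0}{1+G_\varepsilon(y)}\qquad\text{for }(x,y)\in K^3_{\nu^+}\cup K^3_{\nu^-}.\tag{2.3}
$$

Let $\mathcal A=\{r_0/4\le|x|\le2\sqrt d\}$. Its interior contains both projections of every $K_\nu^3$. Choose a smooth cutoff $0\le\Phi\le1$ that is supported in the interior of $\mathcal A\cap\{0<y_1<(1+r_1)/2\}$ and equals $1$ on the $y$-projections of $K^3_{\nu^\pm}$. It vanishes on their $x$-projections. Define
$$
\Psi_\varepsilon=\Phi\,\operatorname{artanh}\Big(\frac{s_0}{1+G_\varepsilon}-s_0\Big).
$$
The argument of $\operatorname{artanh}$ lies in $[-\frac13,\frac13]$, and
$$
|\Psi_\varepsilon|\le1,\qquad\|\nabla^k\Psi_\varepsilon\|_\infty\le C_k\ell^{-k}.\tag{2.4}
$$

**The background.** Let $Q=16\sqrt d/r_0$ and $R_j=Q^j$. The annuli $R_j\mathcal A$, $j\ge1$, are disjoint. Fix a smooth, radially nondecreasing radial function $\mathcal E_0$ which equals $|x|^2$ near $0$, is at least $2/\min\{\beta,1\}$ for $|x|\ge1$, and is constant on each $R_j\mathcal A$. We use two versions.

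- The *coercive* version satisfies $\mathcal E_0(Qx)=Q^2\mathcal E_0(x)$ for $|x|\ge4\sqrt d$. It is comparable to $|x|^2$, and its derivatives of order at least two are bounded.
- The *bounded* version is constant for $|x|\ge1$.

Adding $\beta^{-1}\Psi_\varepsilon(\cdot/R_j)$ to $\mathcal E_0$ produces walls with parameters $(R_j,\varepsilon)$, provided that $R_*\ge3\sqrt d\,R_j$. It does not change the objective on $\{x_1<0\}$ or outside $R_j\mathcal A$.

### 2.3. The Probability of Reaching the Walls

The stronger of our two bounds uses the following tail condition.

**(H)** $Y_0=X_0$, the velocity $V_0$ is independent of $X_0$, and $X_0$ has a density bounded below by $C^{-1}(1+|x|)^{-C}$.

**Lemma 2.5.** There is a constant $C_0\ge2+\sup|\bar c|/\delta_0$ with the following property. For $R\ge C_0$, $\nu\in\{\pm1\}^d$ and $t\in[T/2,T]$, the event
$$
\mathcal L(t,R,\nu)=\big\{(\bar X_t,\bar Y_t)\in RK^1_\nu,\ |\bar V_t|\le C_0R\big\}
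$$
has probability at least $\exp(-C(\log R)^4)$. Under (H), its probability is at least $R^{-C}$.

*Proof.* We use a consequence of Girsanov's theorem and the Cauchy–Schwarz inequality. Suppose an event has probability at least $1/2$ after a change of measure that gives $B^2$ an adapted drift bounded by $b$. Then its original probability is at least $\frac14e^{-b^2T}$.

*Step 1: Leaving the consensus point.* We find $A\ge8\sup|\bar c|$ and $t_1\le T/8$ such that
$$
|\bar X_{t_1}-A\nu|\le\delta_0A/4,\qquad|\bar Y_{t_1}|+|\bar V_{t_1}|\le C_1A\tag{2.5}
$$
is likely enough. Under (H), take $t_1=0$, $C_1=\sqrt d+2$ and $A=\delta_0R/(2C_1)$. Then (2.5) has probability at least $R^{-C}$.

In general, there is $C_2$ such that, with probability at least $1/2$, we have $|Z_0|\le C_2$ and $|(X_0-\bar c_0)_k|\ge1/C_2$ for all $k$. Fix a constant $A\ge8\sup|\bar c|$ with $\delta_0A/4\ge C_2+1$. Let $U$ be a large constant and $s=U^{-2}$.

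On $[0,s]$, until $|\bar V|$ reaches $2\sqrt d\,U$, the processes $\bar X,\bar Y,\bar c$ move by $O(1/U)$. A bounded drift in $B^2$ can therefore make the drift of $\bar V$ equal to $(U\nu-V_0)/s$. Hence, with probability $\gtrsim1$, this stopping does not occur and $|\bar V_s-U\nu|\le1$.

Now let the original dynamics run up to $t_1=s+A/U$, stopped if $|\bar V-U\nu|$ reaches $\sqrt U$. The increment of $\bar V$ is bounded in $L^2$, uniformly in $U$. With probability tending to one as $U\to\infty$, there is no stopping and $\bar X$ moves by $A\nu+O(U^{-1/2})$. For a sufficiently large $U$, (2.5) thus has probability $\gtrsim1$.

*Step 2: Growing to size $R$.* Condition on a history satisfying (2.5), and let $R\ge2C_1A/\delta_0$. Put $a(t)=A(R/A)^{\iota(t)}$, where $\iota$ is smooth and nondecreasing, with $\iota=0$ on $[0,T/8]$ and $\iota=1$ on $[T/4,T]$. Set
$$
\lambda=C_3\big(1+\log(R/A)\big),\qquad W=\bar X-a\bar X_{t_1}/A,\qquad\Gamma=\dot W+\lambda W .
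$$
Stop when $|W|=\delta_0a/4$ or $|\Gamma|=C_4a$. Until then,
$$
|\bar X-a\nu|\le\delta_0a/2,\qquad|(\bar X-\bar c)_k|\ge a/2,\qquad|\bar Y|\lesssim a,\qquad|\bar V|\lesssim\lambda a,
$$
and $|\ddot a|\lesssim\lambda^2a$. A drift of size $O(\lambda^2)$ in $B^2$ therefore achieves
$$
d\Gamma=-\lambda\Gamma\,dt+a\,d\mathcal M,
$$
where $\mathcal M$ is a martingale whose bracket is bounded independently of $C_3,C_4$. Since $a$ is nondecreasing, variation of constants and integration by parts give
$$
|\Gamma|/a\le C_1+2\sup|\mathcal M|,\qquad|W|/a\le\lambda^{-1}\sup(|\Gamma|/a).
$$
Choose $C_4$ by Doob's inequality so that $C_1+2\sup|\mathcal M|<C_4$ with probability at least $1/2$. Then choose $C_3>4C_4/\delta_0$. Under the original measure, no stopping occurs with probability at least $e^{-C\lambda^4}$.

On this event $|\bar V_t|\le2C_4R$ for $t\ge T/2$. Moreover, with $\Theta(s)=\exp(-\kappa\int_s^tS)$,
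$$
\bar Y_t=\Theta(t_1)\bar Y_{t_1}+\int_{t_1}^t\bar X_s\,d\Theta(s).
$$
This is within $C_1A+\delta_0R/2\le\delta_0R$ of $rR\nu$, where $r=\int(a/R)\,d\Theta\in[r_0,r_1]$. So $\mathcal L(t,R,\nu)$ occurs if $C_0$ is large enough. Finally, $\lambda\lesssim\log R$ in general, and $\lambda\lesssim1$ under (H). ∎

## 3. Lower Bounds for the Mean-Field Approximation of PSO with Memory Effects

### 3.1. Fluctuations of the Consensus Point

We first show that there is a perturbation to amplify. Any polynomial lower bound suffices.

**Lemma 3.1.** Let $\mathcal E=\mathcal E_0$ on $\{x_1<0\}$, and let $N\ge\beta$ be large. For $t\in[T/2,3T/4]$ and $s=N^{-20}$,
$$
\mathbb P\Big(\Omega_M\cap\big\{\|(\hat c-\bar c)_1\|_{[t,t+s]}<N^{-99}\big\}\Big)\lesssim\mathrm{Err}_N+N^{-1}.
$$

*Proof.* Let $\nu=(-1,1,\dots,1)$. Fix a constant $R'=R_j\ge C_0$ that is at least four times the bound on $|\hat c|$ in Lemma 2.2. On $R'K^3_\nu$ we have $S=s_0$, and $\omega(y)$ is a positive constant.

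Let $\mathcal B\in\mathcal F_t$ be the event that $\frac1N\sum_i|Z^i_t|^4\le M$ and that some particle $i_0$ satisfies
$$
(X_t^{i_0},Y_t^{i_0})\in R'K^2_\nu,\qquad|V^{i_0}_t|\le2C_0R'.
$$
By Lemma 2.5 and Chebyshev's inequality, a fraction $\gtrsim1$ of the mean-field copies satisfy $\mathcal L(t,R',\nu)$, except with probability $O(1/N)$. On $\Omega_M\setminus\mathcal B$, each of them is at distance $\gtrsim1$ from its partner. Markov's inequality gives $\mathbb P(\Omega_M\setminus\mathcal B)\lesssim\mathrm{Err}_N+N^{-1}$.

Now condition on $\mathcal F_t$, on the event $\mathcal B$. Let $\tilde Z^i$ start from $Z_t^i$ and solve (1.1) with the consensus point frozen at $\hat c_t$. These processes are conditionally independent. Stop everything when some $Z^i$ or $\tilde Z^i$ has moved by $\delta_0$. All coefficients are $O(N^{1/4})$ until then, so this happens before $t+s$ with probability $O(N^2s)$.

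Before the stop, $|\hat c-\hat c_t|\lesssim s$, and by (2.1) the coefficients have Lipschitz constant $O(N^2)$. Grönwall's inequality bounds $\sup|Z^i-\tilde Z^i|$ by $O_{L^2}(s^{3/2})$. Two integrations then give
$$
|Y^i-\tilde Y^i|=O_{L^2}(N^2s^{7/2}).
$$
Let $\varphi(y)=(y-\bar c_{t+s})_1\,\omega(y)$. By (2.2), the sums $\sum_i\varphi(Y^i_{t+s})$ and $\sum_i\varphi(\tilde Y^i_{t+s})$ differ by at most $s^3$, except with probability $O(N^4s^{1/2})$.

Until the stop, the first coordinate of $\tilde Z^{i_0}$ is a free coordinate, and $\varphi(\tilde Y^{i_0})$ is affine in it with slope $\asymp1$. Condition on the other $\tilde Z^i$ and apply Lemma 2.3. It shows that $|\sum_i\varphi(\tilde Y^i_{t+s})|\ge2s^3$, except with probability $O(s^{1/4})$. Since $\omega\le1$, outside the exceptional events we obtain
$$
|(\hat c-\bar c)_1(t+s)|\ge s^3/N=N^{-61}.
$$
On $\Omega_M$ the function $\hat c-\bar c$ is Lipschitz, so the $L^2$-norm in question is $\gtrsim N^{-92}$. ∎

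The perturbation $\hat c-\bar c$ depends on the noise of every particle. We must exclude that it acts as a feedback which keeps a given particle close to its copy. Exchangeability does this.

**Lemma 3.2.** Let $\mathcal D$ be an event that is invariant under permutations of the particles. Let $U$ be square integrable, and let $U^i$ be obtained from $U$ by exchanging the inputs of particles $1$ and $i$. If the $U^i$ are pairwise orthogonal, then
$$
|\mathbb E[\mathbf 1_{\mathcal D}U]|\le N^{-1/2}(\mathbb EU^2)^{1/2}.
$$

*Proof.* We have $\mathbb E[\mathbf 1_{\mathcal D}U]=\mathbb E[\mathbf 1_{\mathcal D}\frac1N\sum_iU^i]$. Apply the Cauchy–Schwarz inequality. ∎

The lemma applies to centered functions of $\bar Z^1$. It also applies to square-integrable stochastic integrals against $B^{1,1},B^{2,1}$, even if the integrands depend on all particles.

### 3.2. Amplification by the Walls

**Proposition 3.3.** Let $\mathcal E=\mathcal E_0$ on $\{x_1<0\}$, and let $S$ have walls with parameters $(R,\varepsilon)$, where $R\ge C_0$. Suppose that both events $\mathcal L(T/2,R,\nu^\pm)$ have probability at least $P_0>0$. If $\varepsilon\le1/C$ and
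$$
\max\{\beta,\ R,\ \varepsilon^{-10}P_0^{-2}\}\le N\le\exp(\varepsilon^{-1/2}),\tag{3.1}
$$
then $\mathrm{Err}_N\ge\ell^{15}P_0$.

*Proof.* Suppose that $\mathrm{Err}_N<\ell^{15}P_0$. We follow particle $1$ and drop its index. We divide all positions, velocities and consensus points by $R$. This preserves the form of (1.1), with the switch now given by (2.3) on $K^3_{\nu^\pm}$.

Let $\xi,\eta,\zeta,e\in\mathbb R^2$ be the first two coordinates of $X-\bar X$, $Y-\bar Y$, $V-\bar V$ and $\hat c-\bar c$, respectively. Set
$$
\Delta=(\xi,\eta,\zeta),\qquad u=\bar X-\bar Y,\qquad p=u\wedge\eta,\qquad w=u\wedge\xi .
$$
Thus $p$ measures the displacement of the local best position across its direction of motion. We write $G=G_\varepsilon$, and $S,\bar S$ for the values of the switch along $Z,\bar Z$.

*Step 1: Choice of a time interval.* Let $J=\lceil200\log N\rceil$ and
$$
I_j=[T/2+j\varepsilon,\ T/2+(j+1)\varepsilon],\qquad0\le j\le2J.
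$$
The total length of these intervals is $O(\varepsilon^{1/2})$. On $\Omega_M$ all norms $\|e\|_{I_j}$ are at most $1$. By Lemma 3.1, with probability at least $1/3$, the event $\Omega_M$ occurs and $\|e\|_{I_J}\ge N^{-100}$.

On that event, let $j$ maximize $2^{-|j-J|}\|e\|_{I_j}$. Then $0<j<2J$, $\|e\|_{I_j}\ge N^{-100}$ and $\|e\|_{I_{j\pm1}}\le2\|e\|_{I_j}$. Note also that $|\nu^+\wedge e|^2+|\nu^-\wedge e|^2=2|e|^2$.

There are $O(\log^2N)=O(1/\varepsilon)$ choices of an index $j$, a dyadic number $\mu\in[N^{-101},1]$ and a direction $\nu=\nu^\pm$. Hence there is a deterministic choice for which, writing $I=I_j=[t_0+\varepsilon,t_0+2\varepsilon]$, the event
$$
\mathcal D=\Omega_M\cap\big\{\mu\le\|e\|_I\le\|\nu\wedge e\|_I,\ \ \|e\|_{[t_0,t_0+3\varepsilon]}\le6\mu\big\}
$$
has probability $\gtrsim\varepsilon$. This event is permutation invariant. With $\mathcal L=\mathcal L(T/2,R,\nu)$, Lemma 3.2 and (3.1) give
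$$
\mathbb P(\mathcal D\cap\mathcal L)\gtrsim\varepsilon\,\mathbb P(\mathcal L).\tag{3.2}
$$

*Step 2: A good event.* Let $a_0$ be the first time after $t_0$ at which $\bar Y_1\in\tau\mathbb Z+4h$. Let $b_k$ and $a_{k+1}$ be the first times after $a_k$ at which $\bar Y_1$ has advanced by $\tau-8h$ and by $\tau$, respectively. Thus $[a_k,b_k]$ is spent between two walls, and $[b_k,a_{k+1}]$ inside a wall. Define
$$
\rho_k=|\Delta_{a_k}|+\mu/\varepsilon,\qquad\hat\eta_k=\eta_{a_k}+\kappa s_0(\xi-\eta)_{a_k}(b_k-a_k).
$$
The slope and the phase at the entrance of the wall are
$$
\varsigma_k=\frac{u_2(b_k)}{u_1(b_k)},\qquad\psi_k=\frac{\bar Y_2(b_k)}\ell+\Lambda\Big(4\varsigma_k+\frac{\varsigma_k^2}2\Big)-\frac\pi4 .
$$
Call $k$ *active* if $|\eta_{a_k}|\ge\varepsilon^{16}\rho_k$, and let $k_*$ be the first active index. Let $\mathcal G$ be the part of $\mathcal D\cap\mathcal L$ on which the following hold up to time $t_0+3\varepsilon$.

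- **(G1)** From time $T/2$ on, $(\bar X,\bar Y)\in K^2_\nu$, $|\bar V|\le2C_0$ and $|Z-\bar Z|\le\ell^3$.
- **(G2)** For all $k$ and $t\ge a_k$, $\ |\zeta_t-\zeta_{a_k}|\le C\varepsilon^{-1/4}(\|\Delta\|_{[a_k,t]}+\mu)$.
- **(G3)** For $k_*\le k\le k_*+1/\varepsilon$, $\ |u_{b_k}\wedge\hat\eta_k|\ge\tau^{7/4}|\hat\eta_k|$ and $|\cos\psi_k|\ge\tau^{1/4}$.

Under (G1), formula (2.3) applies to both processes, $b_k-a_k\asymp\tau$ and $a_{k+1}-b_k\asymp h$. We claim that
$$
\mathbb P\big((\mathcal D\cap\mathcal L)\setminus\mathcal G\big)\lesssim\varepsilon^{19}\,\mathbb P(\mathcal L).\tag{3.3}
$$

For (G1), take a time grid of mesh $\ell^8$ starting at $T/2$. The probability that $\Omega_M$ occurs and $|Z-\bar Z|>\ell^3/2$ at some grid point is $\lesssim\ell^{-14}\mathrm{Err}_N\le\ell P_0$. All remaining estimates are conditional on $\mathcal F_{T/2}$, so they carry the factor $\mathbb P(\mathcal L)$. Until (G1) or the bound defining $\Omega_M$ is violated, the coefficients of both processes are bounded. By the exponential martingale inequality, a displacement of order $1$ in time $O(\varepsilon^{1/2})$ has probability smaller than any power of $\varepsilon$. The same is true of a displacement of order $\ell^3$ in time $\ell^8$.

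For (G2), the drift and the diffusion coefficient of $\zeta$ are $O(|\Delta|+|e|)$. On $\mathcal D$ the integrated drift is thus $O(\|\Delta\|_{[a_k,t]}+\mu)$, and so is the square root of the bracket. A scalar continuous martingale started at $0$ reaches the absolute value $\varepsilon^{-1/4}2^i\mu$ before its bracket exceeds $4^i\mu^2$ with probability at most $2\exp(-\varepsilon^{-1/2}/2)$. We sum this over $k\le1/\tau$ and $0\le i\lesssim\log N$.

For (G3), note that $a_k$ is a stopping time for $k=k_*+i$ with $i$ fixed. Start free coordinates from $\bar Z_{a_k}$. Under (G1) they agree with $\bar Z$ up to $b_k$. Condition on $\mathcal F_{a_k}$ and on the whole path of the first free coordinate. This determines $b_k$, $u_1$ and $\hat\eta_k$, and it does not change the law of the second free coordinate.

Since $u_1\asymp1$ and $|u_2|\lesssim1$, the first inequality in (G3) can fail only if $|(\hat\eta_k)_1|\gtrsim|\hat\eta_k|>0$. Its failure then confines $u_2(b_k)$ to a given interval of length $O(\tau^{7/4})$. By Lemma 2.3 this has probability $O(\tau^{1/4})$.

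For the second inequality, condition in addition on the second coordinate up to time $b_k-\tau^8$. Replacing $\varsigma_k$ by the slope at that time changes $\psi_k$ by $O(\Lambda\tau^8)=O(\tau^3)$. Since $\ell=(\tau^8)^{5/2}$, Lemma 2.3 again bounds the failure probability by $O(\tau^{1/4})$. Summing over $i\le1/\varepsilon$ gives $O(\varepsilon^{19})$ and proves (3.3).

*Step 3: Crossing one wall.* Steps 3–5 are pathwise arguments on $\mathcal G$. We have the exact identities
$$
\dot\eta=\kappa(S-\bar S)u+\kappa S(\xi-\eta),\qquad\dot p=\bar V\wedge\eta-\kappa(S+\bar S)p+\kappa Sw.\tag{3.4}
$$
Put $q=\eta_1/(\bar Su_1)$. Then $\eta=q\bar S\,(u_1,u_2)+(0,p/u_1)$, so $|\eta|\asymp|p|+|q|$. Since $|\eta|\le\ell^3$ and $|\nabla^2G|\lesssim\ell^{-2}$, Taylor's formula gives
$$
\kappa(S-\bar S)=q\,\dot{\bar S}-\frac{\kappa\bar S^2p}{s_0u_1}\,\partial_2G(\bar Y)+O(\ell|\eta|).
$$
When we differentiate $q$, the terms containing $\dot{\bar S}$ cancel. Using $\dot{\bar Y}_1=\kappa\bar Su_1$, we obtain
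$$
\dot q=-\frac p{s_0u_1^2}\,\partial_2G(\bar Y)\,\dot{\bar Y}_1+O(|\xi|+|\eta|).\tag{3.5}
$$

We claim that, whenever $a_{k+1}\le t_0+3\varepsilon$:

- **(i)** $|\xi|+|\zeta|\lesssim\rho_k$ on $[a_k,a_{k+1}]$;
- **(ii)** $|\eta-\eta_{a_k}|\lesssim\tau\rho_k$ on $[a_k,b_k]$, and $\eta_{b_k}=\hat\eta_k+O(\tau^2\rho_k)$;
- **(iii)** $|\eta|\lesssim\Lambda\rho_k$ and $|p-p_{b_k}|\lesssim\tau^{10}\rho_k$ on $[b_k,a_{k+1}]$;
- **(iv)** $|\eta_{a_{k+1}}|\ge C^{-1}\Lambda^{1/2}|\cos\psi_k|\,|p_{b_k}|-C\rho_k$.

Let $n=\rho_k+\sup_{[a_k,a_{k+1}]}(|\xi|+|\zeta|)$. Between the walls, $\dot\eta=\kappa s_0(\xi-\eta)+O(\ell|\eta|)$. This gives (ii) with $n$ in place of $\rho_k$.

Let $\eta^*$ be the supremum of $|\eta|$ inside the wall. By (3.4), $|p-p_{b_k}|\lesssim h(n+\eta^*)$ there. By (3.5), $\eta^*\lesssim\Lambda(n+h\eta^*)$. Since $\Lambda h=\tau^{10}$, we obtain (iii) with $n$ in place of $\rho_k$.

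It follows that $\|\Delta\|_{[a_k,a_{k+1}]}\lesssim(\tau^{1/2}+\Lambda h^{1/2})n\lesssim\tau^{1/2}n$. Now (G2) gives $n\le C\rho_k+C\varepsilon^{-1/4}\tau^{1/2}n$. Hence $n\lesssim\rho_k$, which proves (i)–(iii).

For (iv), we integrate (3.5) over the wall. The remainder contributes $O(h\Lambda\rho_k)$. Freezing $p/u_1^2$ at time $b_k$ costs $O(\Lambda\tau^{10}\rho_k)$. The curve $(\bar Y_1,\bar Y_2)$ stays within $O(h^2)$ of its tangent line at $b_k$, so replacing it by that line costs $O(h^3\ell^{-2}\rho_k)=O(\tau^5\rho_k)$. Along the line,
$$
\int\partial_2G\,dy_1=\frac\Lambda{4s_0}\int\chi(r)\cos\Big(\psi_k+\frac\pi4-\frac\Lambda2(r-\varsigma_k)^2\Big)dr=\frac{\sqrt{2\pi\Lambda}}{4s_0}\cos\psi_k+O(1).
$$
The main term is the Fresnel integral. The error follows from one integration by parts, because $|r-\varsigma_k|\ge1$ on the support of $1-\chi$. This proves (iv).

*Step 4: No index is active.* Let $k$ be active and satisfy the inequalities in (G3). Since $\tau^{1/4}=\varepsilon^{20}$, claim (ii) gives $|p_{b_k}|\gtrsim\tau^{7/4}\varepsilon^{16}\rho_k$. By (iv),
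$$
|\eta_{a_{k+1}}|\gtrsim\tau^{-5/2}\,\tau^{1/4}\,\tau^{7/4}\,\varepsilon^{16}\rho_k=\varepsilon^{-24}\rho_k .
$$
Together with (i), this yields $\rho_{k+1}\ge2\rho_k$ and $|\eta_{a_{k+1}}|\ge\rho_{k+1}/2$. In particular, $k+1$ is active.

Put $t_2=t_0+5\varepsilon/2$ and suppose that $a_{k_*}\le t_2$. The next $\lfloor1/\varepsilon\rfloor$ walls are crossed in time $O(\tau/\varepsilon)$. Afterwards, by (3.1),
$$
|\eta|\ge2^{1/\varepsilon-2}N^{-101}>1 .
$$
This contradicts (G1). So on $\mathcal G$ no index with $a_k\le t_2$ is active.

*Step 5: Consequences for the position error.* Let $n=\mu/\varepsilon+\sup_{[a_0,t_2]}(|\xi|+|\zeta|)$. By Step 4, $\rho_k\le2n$ whenever $a_k\le t_2$. The total time spent in walls is $O(h/\tau)$, and $\Lambda^2h/\tau=\tau^4$. Hence (ii) and (iii) give
$$
\|\eta\|_{[a_0,t_2]}+\sup_{[a_0,t_2]}|p|\lesssim\varepsilon^{16}n.\tag{3.6}
$$
By (G2), $\sup_{[a_0,t_2]}|\zeta-\zeta_{a_0}|\lesssim\varepsilon^{1/4}n$. Therefore $n\lesssim\rho_0$, and on $[a_0,t_2]$,
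$$
\xi_t=\xi_{a_0}+(t-a_0)\zeta_{a_0}+O(\varepsilon^{5/4}\rho_0).
$$
The affine part has $L^2(I)$-norm $\gtrsim\varepsilon^{3/2}(|\xi_{a_0}|+|\zeta_{a_0}|)$. Since $\|e\|_I\ge\mu$ and the index $0$ is not active, we conclude that
$$
\|\xi\|_I+\|e\|_I\gtrsim\varepsilon^{3/2}\rho_0.\tag{3.7}
$$

By (3.4) and (3.6), the integral of $Sw$ over any subinterval of $[a_0,t_2]$ is $O(\varepsilon^{16}\rho_0)$. As $S>\theta$, each subinterval of length $\varepsilon^8$ contains a point where $|w|\lesssim\varepsilon^8\rho_0$. Since $|\dot w|\lesssim\rho_0$, it follows that
$$
\sup_{[a_0,t_2]}|w|\lesssim\varepsilon^8\rho_0.\tag{3.8}
$$

Now consider the semimartingale
$$
z=\dot w+\kappa\bar Sw=\bar V\wedge\xi+u\wedge\zeta .
$$
Its drift and diffusion coefficients are $O(|\Delta|+|e|)$, so their $L^2[a_0,t_2]$-norms are $O(\rho_0)$. Its $B^2$-part is $\frac{\sigma_2}mH\cdot dB^2$, where $H$ is the vector of Lemma 2.4 evaluated at $(\bar X,\bar Y,\bar c,\xi,e)$. That lemma and the inequality $\|e\|_I\le\|\nu\wedge e\|_I$ give $\|\xi\|_I+\|e\|_I\lesssim\|H\|_I+\|w\|_I$. By (3.7) and (3.8),
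$$
\|H\|_I\gtrsim\varepsilon^{3/2}\rho_0.\tag{3.9}
$$

*Step 6: The contradiction.* On $\mathcal G$, the process $z$ has a large bracket by (3.9), but small local averages by (3.8). We show that exchangeability forbids this.

On the event $\mathcal L\cap\{a_0\le t_0+\varepsilon/2\}$, which contains $\mathcal G$, let $\mathcal M$ be the martingale part of $z/\rho_0$ from time $t_0+\varepsilon/2$ on. Elsewhere let $\mathcal M=0$. Stop $\mathcal M$ when its bracket reaches a constant so large that, on $\mathcal G$, this does not happen before $t_2$.

Let $\phi_i$ be the tent functions of height $1$ and half-width $\varepsilon^4$ that are centered at multiples of $\varepsilon^4$ and whose supports meet $I$. There are $O(\varepsilon^{-3})$ of them, and $\frac12\mathbf 1_I\le\sum_i\phi_i^2\le1$. Define
$$
U=\sum_i\Big[\Big(\int\phi_i\,d\mathcal M\Big)^2-\int\phi_i^2\,d\langle\mathcal M\rangle\Big].
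$$
By Itô's formula, $U$ is a stochastic integral against the Brownian motions of particle $1$. It vanishes outside $\mathcal L$. The BDG inequality for the vector $(\int\phi_i\,d\mathcal M)_i$, whose constant does not depend on the dimension, gives $\mathbb EU^2\lesssim\mathbb P(\mathcal L)$. By Lemma 3.2 and (3.1),
$$
|\mathbb E[\mathbf 1_{\mathcal D}U]|\lesssim N^{-1/2}\le\varepsilon^5\,\mathbb P(\mathcal L).\tag{3.10}
$$

On the other hand, $\dot\phi_i$ equals $\pm\varepsilon^{-4}$ on the two halves of its support. So on $\mathcal G$, (3.8) gives
$$
\int\phi_i\,dz=-\int\dot\phi_i\,(\dot w+\kappa\bar Sw)\,dt=O(\varepsilon^4\rho_0).
$$
By the Cauchy–Schwarz inequality, the drift contributions to these integrals have squares summing to $O(\varepsilon^4\rho_0^2)$. Thus $\sum_i(\int\phi_i\,d\mathcal M)^2\lesssim\varepsilon^4$ on $\mathcal G$. By (3.9), the bracket terms in $U$ sum to at least $\varepsilon^3/C$. Hence $U\le-\varepsilon^3/C$ on $\mathcal G$.

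Combining this with (3.2), (3.3) and the Cauchy–Schwarz inequality, we find
$$
\mathbb E[\mathbf 1_{\mathcal D}U]\le\big(-\varepsilon^4/C+C\varepsilon^{19/2}\big)\,\mathbb P(\mathcal L).
$$
For small $\varepsilon$ this contradicts (3.10). ∎

### 3.3. Failure of Every Polynomial Rate

Placing walls on all sufficiently large annuli gives the main result.

**Theorem 3.4.** Let $d\ge2$, $T,m,\sigma_2,\kappa,\theta,\alpha,\beta>0$ and $\gamma,\lambda_1,\lambda_2,\sigma_1\ge0$. Consider (1.1) with the original switch (1.2). There is an objective $\mathcal E\in\mathcal C^\infty(\mathbb R^d)$ with a unique minimizer, satisfying A1–A5, for which the following holds.

Let $f_0$ have a finite fourth moment, let the coordinates of $X_0$ be atomless, and let $M\ge M_0$. Then there is $C$, which may also depend on $\beta$, such that for every solution of the mean-field equation and all large $N$,
$$
\mathrm{Err}_N\ge\exp\big(-C(\log\log N)^4\big).
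$$
If $f_0$ also satisfies (H), then for all large $N$,
$$
\mathrm{Err}_N\ge(\log N)^{-C}.
$$
The same bounds hold for a second objective, which has a unique minimizer, satisfies A1–A4, and is bounded together with each of its derivatives.

**Remark 3.5.** In particular, $N^a\,\mathrm{Err}_N\to\infty$ for every $a>0$. Since $\mathbb P(\Omega_M)\ge1/2$, the bounds also hold without conditioning. The objective is chosen before $f_0$, so the theorem covers well-prepared data in the sense of [16, Theorem 3.3], provided the coordinates of $X_0$ are atomless. It also covers $\lambda_1=\sigma_1=0$, where memory acts only through the consensus point.

*Proof of Theorem 3.4.* Let $\varepsilon_j=R_j^{-1/1600}$, so that the corresponding wavelength is $\ell=1/R_j$. For $j_0$ large and either version of $\mathcal E_0$, set
$$
\mathcal E(x)=\mathcal E_0(x)+\frac1\beta\sum_{j\ge j_0}\Psi_{\varepsilon_j}(x/R_j).
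$$
The summands have disjoint supports. By (2.4), each derivative of the sum is bounded, and $\mathcal E_0/2\le\mathcal E\le2\mathcal E_0$. In particular, the Hessian of $\mathcal E$ is bounded and $\nabla\mathcal E(0)=0$, which gives A2. The other stated properties follow from those of $\mathcal E_0$. The switch has walls with parameters $(R_j,\varepsilon_j)$ for every $j\ge j_0$.

Given a large $N$, take the smallest $j$ with $\varepsilon_j\le(\log N)^{-2}$. Then $R_j\asymp(\log N)^{3200}$. By Lemma 2.5 we may take $P_0=\exp(-C(\log\log N)^4)$, or $P_0=(\log N)^{-C}$ under (H). Condition (3.1) holds for large $N$, and Proposition 3.3 gives $\mathrm{Err}_N\ge R_j^{-15}P_0$. ∎

## 4. Upper Bounds and the Cost of a Sharp Memory Switch

### 4.1. PSO with a Truncated Switch

The switch (1.3) has the same limit as (1.2) when $\beta\to\infty$. It also satisfies $\theta<S<2+\theta$, which is the only property of $S$ that enters the estimates in the proof of [16, Theorem 3.3].

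**Theorem 4.1.** Let the parameters, $f_0$ and $M$ be as in Theorem 3.4, and consider the switch (1.3).

**(a)** If $R_*<\infty$ and $\mathcal E$ satisfies A1–A3, then for all $N$,
$$
\mathrm{Err}_N\le e^{C(1+\beta)}N^{-1},
$$
where $C$ may depend on $R_*$ but not on $\beta$ or $N$.

**(b)** Let $\mathcal E_0$ be a coercive background chosen for $\beta\ge1$. There is a radius $\bar R$ with the following property. For every sufficiently large $\beta$ there is a smooth objective $\mathcal E_\beta$ which equals $\mathcal E_0$ outside the ball of radius $\bar R$, satisfies A1–A5 with constants independent of $\beta$, and obeys $\|\mathcal E_\beta-\mathcal E_0\|_{\mathcal C^2}\lesssim\beta^{-1/3}$. For this objective and every $R_*\in[\bar R,\infty]$,
$$
\mathrm{Err}_N\ge\beta^{-6}\qquad\text{whenever }\ \beta\le N\le\exp(\beta^{1/9600}).
$$

Consequently, for a fixed finite $R_*\ge\bar R$ and large $\beta$, the best constant for $\mathcal E_\beta$ satisfies
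$$
\exp(\beta^{1/10000})\le\sup_N\,N\,\mathrm{Err}_N\le\exp(C\beta).
$$

*Proof.* (a) Let $T_M$ be the first time at which the empirical moment in the definition of $\Omega_M$ exceeds $M$. Put $\varphi_t(y)=(y-\bar c_t)\,\omega(y)$, so that $\hat c_t-\bar c_t=\sum_i\varphi_t(Y^i_t)/\sum_i\omega(Y^i_t)$. For $t<T_M$, Lemma 2.2, (2.2) and the Cauchy–Schwarz inequality give
$$
|\hat c_t-\bar c_t|^2\lesssim\frac1N\sum_i|Y^i_t-\bar Y^i_t|^2+\Big|\frac1N\sum_i\varphi_t(\bar Y^i_t)\Big|^2 .
$$
The variables $\varphi_t(\bar Y_t^i)$ are independent and centered, so the last term has expectation $O(1/N)$.

Let $g(t)=\mathbb E|(Z^1-\bar Z^1)_{\min\{t,T_M\}}|^2$. By (2.1), Itô's formula and exchangeability,
$$
g(t)\le C(1+\beta)\int_0^tg(s)\,ds+C/N.
$$
Grönwall's inequality and $\mathbb P(\Omega_M)\ge1/2$ complete the proof. This is the argument of [7, 16], which the truncation makes applicable.

(b) Let $\varepsilon=\beta^{-1/4800}$, so that $\ell=\beta^{-1/3}$, and set
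$$
\mathcal E_\beta=\mathcal E_0+\beta^{-1}\Psi_\varepsilon(\cdot/R_j).
$$
The bound (2.4) gives the $\mathcal C^2$-estimate, and it gives A1–A5 uniformly in $\beta$ and $j$. So $M_0$ and $C_0$ can be chosen independently of $\beta$, $j$ and $R_*$.

Fix $j$ with $R_j\ge C_0$, and put $\bar R=3\sqrt d\,R_j$. By Lemma 2.5, we may take for $P_0$ a positive constant. For large $\beta$, condition (3.1) holds throughout the stated range of $N$. Proposition 3.3 gives $\mathrm{Err}_N\ge\beta^{-5}P_0\ge\beta^{-6}$. The last assertion follows by taking $N=\lfloor\exp(\beta^{1/9600})\rfloor$ and using (a). ∎

### 4.2. On the Sharpness of the Lower Bounds

The next result limits any further improvement of Theorem 3.4. To go beyond the form of either bound, for compactly supported data in the first case, an example would need a consensus point that itself has no polynomial rate. We do not verify hypothesis (4.1) for our examples.

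**Proposition 4.2.** Consider the switch (1.2) under A1–A3. Suppose that, for some $a>0$ and all large $N$,
$$
\sup_{t\le T}\mathbb E\big[|\hat c_t-\bar c_t|^2\,\mathbf 1_{t<T_M}\big]\le N^{-a}.\tag{4.1}
$$
Then $\mathrm{Err}_N\le C/\log N$ for large $N$. If $f_0$ has compact support, then $\mathrm{Err}_N\le\exp(-(\log\log N)^4/C)$ for large $N$. Here $C$ may depend on $a$ and $\beta$.

*Proof.* Stop at $T_M$, or when $|\bar Z^1|\ge R$, or when $|Z^1-\bar Z^1|=1$. By (2.1), (4.1) and Grönwall's inequality, the stopped difference has mean square at most $e^{CR^2}N^{-a}$. Choose $R^2\asymp\log N$ so that this equals $N^{-a/2}$.

By exchangeability, $\mathbb E[|Z_t^1-\bar Z_t^1|^4\mathbf 1_{\Omega_M}]\le16M$. The Cauchy–Schwarz inequality then gives
$$
\mathrm{Err}_N\lesssim N^{-a/4}+\mathbb P\big(\sup\nolimits_{t\le T}|\bar Z_t|\ge R\big)^{1/2}.
$$
The probability is $O(R^{-4})$ by Lemma 2.2. This proves the first claim.

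For $n\ge2$, let $\Gamma=1+|\bar X|^2+|\bar Y|^2+n^{-2/3}|\bar V|^2$. Its drift is at most $Cn^{1/3}\Gamma$, and $d\langle\Gamma\rangle\le Cn^{-2/3}\Gamma^2dt$. Hence $e^{-Cn^{4/3}t}\,\Gamma_t^n$ is a supermartingale when $f_0$ has compact support, and
$$
\mathbb P\big(\sup\nolimits_{t\le T}|\bar Z_t|\ge R\big)\le\big(Cn^{2/3}/R^2\big)^n\,e^{Cn^{4/3}}.
$$
Taking $n$ to be a small multiple of $(\log R)^3$ bounds this by $\exp(-(\log R)^4/C)$. ∎

## 5. Conclusions

In dimension $d\ge2$, the quantitative mean-field approximation of [16] does not extend to PSO with memory effects under the assumptions of that paper, at any polynomial rate. The obstruction is an instability of the local best equation, so no refinement of the estimates for the synchronous coupling can remove it. A far-field truncation of the switch recovers the rate $N^{-1}$. For a large truncation radius, however, the worst-case constant still grows exponentially in a power of the sharpness $\beta$.

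Our objectives are built for this purpose, and our results do not say that PSO fails to minimize them. It remains open whether the empirical measure or the consensus point converges at a polynomial rate for the original switch. The cases $d=1$ and $\theta=0$, convex objectives, and the first-order model of [21] are also not covered.
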